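\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb A}\newcommand{\B}{\mb B}\newcommand{\D}{\mb D}
\newcommand{\G}{\mb G}\newcommand{\U}{\mb U}\newcommand{\V}{\mb V}
\newcommand{\W}{\mb W}\newcommand{\X}{\mb X}\newcommand{\g}{\mb g}
\newcommand{\Om}{\boldsymbol\Omega}\newcommand{\Ps}{\boldsymbol\Psi}
\newcommand{\Sg}{\boldsymbol\Sigma}\newcommand{\Ph}{\boldsymbol\Phi}
\newcommand{\Gm}{\boldsymbol\Gamma}\newcommand{\Th}{\boldsymbol\Theta}
\newcommand{\Kt}{\widetilde{\mb K}}
\newcommand{\avg}{\frac1T\sum_{t=0}^{T-1}}
\DeclareMathOperator{\diag}{diag}
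\DeclareMathOperator{\tr}{tr}

\title{Sketch-Aggregated Federated LoRA without a Sketching Floor:\\
Sharp Bounds and Exact Convergence under Heterogeneous Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SeFoRA (Xia et al., 2026), a federated low-rank adaptation method that combines adapters of different ranks by averaging Gaussian sketches. Its convergence theorem assumes bounded factors and leaves three error floors, attributed to sketching, rank truncation and client heterogeneity. We prove that the sketching floor does not exist, without changing the sketches or assuming anything about the spectrum of the updates. We also determine the remaining floor, including its worst-case constant. It scales as $1/q$ instead of $1/q^2$, where $q$ is the weight of the full-rank clients, and it is zero for equal ranks under arbitrary data heterogeneity. When clients train random parts of the adapter and keep the rest frozen, the same sketches give convergence with no floor for all rank profiles. The rate is $\mathcal O((NT)^{-1/2}+T^{-1})$ for $N$ equally weighted clients and $T$ rounds. Our results need no bound on the factors: a large factor norm enters explicitly, or only discounts the round in which it occurs. The main tool is a dimension-free and rank-free bound on the bias of Gaussian low-rank approximation without oversampling.
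\end{abstract}

\section{Introduction}
A pretrained foundation model is usually specialized to a task by training a small number of added parameters. In low-rank adaptation (LoRA)~\citep{hu}, these are two thin factors $\B\in\R^{d\times r}$ and $\A\in\R^{r\times s}$ per layer, whose product is added to the frozen weights. Federated learning~\citep{mcmahan} lets many clients train such an adapter through a federator while their data stay local.

The federator cannot simply average the factors. Clients with different budgets use different ranks, and the product of averages is not the average of products. SeFoRA, due to Xia, Jahani-Nezhad, Bakshi and Bitar~\citep{xia}, avoids both difficulties by averaging linear sketches of the products. Their main theorem bounds the gradient $\g_t$ of the LoRA objective over $T$ rounds, each with $E$ local steps of size $\eta$:
\begin{equation}\label{eq:old}
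\avg\E\|\g_t\|^2\le \frac{2\Delta_0}{\eta EqT}+\mathcal O(\eta E)+\frac{2\bar S}{\eta Eq}+\frac{3M}{q^2}\big(\zeta^2+\mu^2\bar\theta^2\big).
\end{equation}
Here $\Delta_0$ is the initial loss gap, $\mu$ the smoothness constant and $q$ the weight of the full-rank clients. The constant $M$ is an assumed bound on the squared factor norms. The quantities $\bar S$, $\zeta$ and $\bar\theta$ measure sketching error, client heterogeneity and rank truncation. Three challenges separate \eqref{eq:old} from a guarantee of convergence.

\paragraph{Challenge 1: No oversampling} The range sketch has exactly as many columns as the adapter has rank. The standard error bound~\citep{tropp} needs two spare columns, so it charges the two smallest singular values of the adapter itself to $\bar S$. The resulting estimate of $\bar S/(\eta E)$ gets worse as the learning rate decreases.

\paragraph{Challenge 2: Unbounded factors} We show that an inexact sketch produces a reconstruction of unbounded support (Lemma~\ref{lem:sketch}(iii)). The almost sure bound on the factors used to derive \eqref{eq:old} can therefore hold only if every sketch is exact. An analysis of lossy sketches has to work without it.

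\paragraph{Challenge 3: Heterogeneity} The last term of \eqref{eq:old} remains even when all ranks agree. The bound does not tell us how much of this term is due to the algorithm.

\paragraph{Closely related work} Appendix~\ref{app:related} discusses the origins of our techniques; here we compare guarantees.

Under unequal ranks, FSLoRA~\citep{fang} and CFLoRA~\citep{ma} converge for surrogate objectives that average over random masks. FedPA-LoRA~\citep{jeon} bounds the gradients of local objectives up to an additive truncation error. SPRA-LoRA~\citep{spra} has no floor, but it maintains a dense global update instead of a low-rank adapter.

DUAL-EF~\citep{dualef} replaces Gaussian sketches by tangent-space measurements with error feedback. Its authors observe that the normal component of a local change is of second order in the learning rate, and we use a form of this fact. Their stationarity theorem assumes that the adapter's singular values are bounded above and away from zero, and it retains heterogeneity and buffer terms. Fed-PLoRA~\citep{plora} lets each client train random rank-one components and fold the others into the frozen weights. We borrow this device in Section~\ref{sec:fold}. None of these works removes the sketching term in \eqref{eq:old}.

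\paragraph{Our contributions}
\begin{enumerate}
\item \emph{No sketching floor.} Let a matrix be at distance $\tau$ from rank $r$. We prove that its reconstruction from a sketch with $r$ columns has bias at most $3\tau$ and mean squared error linear in $\tau$ (Lemma~\ref{lem:sketch}). This removes the sketching term from \eqref{eq:old} for the unmodified algorithm, together with the spectral-tail and bounded-factor assumptions (Theorem~\ref{thm:main}).
\item \emph{The sharp remaining floor.} We replace the last term of \eqref{eq:old} by $\frac Mq(\sqrt{1-q}\,\zeta+\mu\bar\theta)^2$. For every $q\le1/2$, this expression cannot be multiplied by any constant smaller than one (Theorem~\ref{thm:lower}).
\item \emph{No floor for any rank profile.} With folding and a federator step size, all three floors vanish, while the uplink and the trainable ranks stay the same. The rate has linear speedup in $N$. It is $\mathcal O(1/T)$ if gradients are exact and clients visit all their blocks (Theorem~\ref{thm:fold}).
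\end{enumerate}

\section{Setup and Problem Formulation}
We write $[N]=\{1,\dots,N\}$. A model is a tuple of $L$ matrices, one per layer, and matrix operations on tuples act layer by layer. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product over all entries of a matrix, a tuple or a pair of tuples. The spectral norm is $\|\cdot\|_2$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

\paragraph{Learning Objective} Let $\W=(\W_1,\dots,\W_L)$, with $\W_l\in\R^{d_l\times s_l}$, be the update added to the pretrained weights. Client $i\in[N]$ has empirical loss $F_i(\W)$, and $F_i(\W;\xi)$ is its average loss on a mini-batch $\xi$. For weights $p_i>0$ summing to one, the global loss is $F=\sum_ip_iF_i$. We suppose that $F^\star=\inf F$ is finite.

\paragraph{Fine-tuning and LoRA} The update is $\W=\B\A$, with $\B_l\in\R^{d_l\times r_l}$, $\A_l\in\R^{r_l\times s_l}$ and $r_l\le\min(d_l,s_l)$. A \emph{channel} is one column of some $\B_l$ together with the matching row of $\A_l$. In round $t$, put $\W^{(t)}=\B^{(t)}\A^{(t)}$ and
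\[
\g_t=\Big(\nabla F(\W^{(t)})\A^{(t)\top},\ \B^{(t)\top}\nabla F(\W^{(t)})\Big),\qquad
m_t=\max_l\Big(\|\B^{(t)}_l\|_2^2+\|\A^{(t)}_l\|_2^2\Big).
\]
Thus $\g_t$ is the gradient of $(\B,\A)\mapsto F(\B\A)$, and $\|\g_t\|^2$ is the stationarity measure of \citep{xia}.

\paragraph{Federated LoRA} Client $i$ can train $r_{i,l}\ge1$ channels of layer $l$, and $r_l=\max_ir_{i,l}$. Define
\[
q=\min_l\sum_{i:\,r_{i,l}=r_l}p_i\in(0,1].
\]
All clients take part in every round. The initial factors are arbitrary and we condition on them, which covers the usual choice of zero $\B^{(0)}$ and Gaussian $\A^{(0)}$. We suppose that $\Delta_0=F(\W^{(0)})-F^\star$ is positive.
\begin{center}
\emph{\textbf{Research question:} Which error floors does sketch aggregation actually have,\\ and can they be removed without enlarging the sketches or the trainable ranks?}
\end{center}

\section{The Algorithms}
\paragraph{Sketching as Low-Rank Approximation~\citep{tropp}} Let $\V\in\R^{d\times s}$, $1\le r\le\min(d,s)$ and $k\ge r+2$. Take independent standard Gaussian matrices $\Om\in\R^{s\times r}$ and $\Ps\in\R^{k\times d}$. From the sketches $\V\Om$ and $\Ps\V$, one computes the factor $\mb Q\in\R^{d\times r}$ of a reduced QR factorization of $\V\Om$, and then
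\begin{equation}\label{eq:rec}
\widehat\V=\mb Q(\Ps\mb Q)^\dagger\Ps\V .
\end{equation}

\subsection{SeFoRA}
We recall round $t$ of the algorithm of \citep{xia}.

\paragraph{Client computation} Client $i$ receives the first $r_{i,l}$ channels of every layer. Write $\W^{(t)}_{[i]}$ for their product. The client takes $E$ steps of stochastic gradient descent on both factors, with learning rate $\eta_t$. This changes the product by a tuple $\boldsymbol\delta_i$. The client uploads the two sketches of each layer of $\boldsymbol\delta_i$, using sizes $r_l$ and $k_l\ge r_l+2$. The Gaussian matrices are fresh in every round and common to all clients. They need not be independent across layers.

\paragraph{Federator aggregation} By linearity, the federator can form the sketches of
\begin{equation}\label{eq:target}
\V=\W^{(t)}+\beta\sum_ip_i\boldsymbol\delta_i,
\end{equation}
where $\beta=1$ in SeFoRA. It sets $\W_l^{(t+1)}=\widehat\V_l$. The $j$-th new channel, $j\le r_l$, consists of the $j$-th left and right singular vectors of $\widehat\V_l$, each multiplied by $\sigma_j(\widehat\V_l)^{1/2}$.

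The sketch is lossy even in very simple cases. Take $r=E=1$, $\B=\A^\top=\mb e_1$, and two equally weighted clients with gradients $\pm(\mb e_1\mb e_2^\top+\mb e_2\mb e_1^\top)$. Then $\V=\diag(1,\eta_t^2)$ has rank two.

\subsection{Folded SeFoRA}\label{sec:fold}
This variant combines the sketches above with selection and folding as in \citep{plora}, inverse-probability weights, and a federator step size as in \citep{scaffold}.

\paragraph{Client computation} Client $i$ fixes a partition of all channels into $n_i=\max_l\lceil r_l/r_{i,l}\rceil$ blocks, each with at most $r_{i,l}$ channels in layer $l$. It also fixes a number $b_i\in[n_i]$ and sets $\omega_i=n_i/b_i$. In every round it receives the global adapter and independently draws $b_i$ blocks, uniformly without replacement.

For each drawn block it runs one \emph{pass}: starting from $\W^{(t)}$, it trains that block for $E$ steps while the other channels stay in the model, frozen. The tuple $\boldsymbol\delta_i$ is $\omega_i$ times the sum of the changes made in these passes. With $b_i=1$, the client takes as many steps as in SeFoRA.

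\paragraph{Federator aggregation} The federator uses \eqref{eq:target} with some $\beta\ge\bar n:=\sum_ip_in_i$. Reconstruction is unchanged.

The downlink grows to $(d_l+s_l)r_l$ numbers per layer. This is still fewer than the $d_lr_l+k_ls_l$ numbers in a client's sketches. The frozen channels need no gradients and can be added into the backbone. For equal ranks and $\beta=1$, the two algorithms coincide.

\section{Theoretical Analysis and Insights}
The following conditions are implied by Assumptions 1--3 of \citep{xia}. We do not use their Assumption~4 (bounded factors) or Assumption~5 (spectral tail).

\begin{assumption}[Smoothness]\label{as:smooth}
The loss of each sample has a $\mu$-Lipschitz gradient with respect to $\W$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:noise}
Each client draws its mini-batches independently from a fixed distribution. For all $i$ and $\W$, we have $\E_\xi\nabla F_i(\W;\xi)=\nabla F_i(\W)$ and $\E_\xi\|\nabla F_i(\W;\xi)\|^4\le\kappa^4$, where $\kappa>0$. We write $\varsigma^2\le\kappa^2$ for a uniform bound on $\E_\xi\|\nabla F_i(\W;\xi)-\nabla F_i(\W)\|^2$.
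\end{assumption}

\begin{assumption}[Client heterogeneity]\label{as:het}
For all $\W=\B\A$, we have $\sum_ip_i\|\nabla F_i(\W)-\nabla F(\W)\|^2\le\zeta^2$.
\end{assumption}

Our first result separates the bias of the reconstruction from its fluctuation.

\begin{lemma}[Sketching error without oversampling]\label{lem:sketch}
Let $\widehat\V$ be as in \eqref{eq:rec}. Put $\tau^2=\sum_{j>r}\sigma_j(\V)^2$ and $c_{r,k}=\frac{k-1}{k-r-1}$.
\begin{enumerate}
\item[(i)] $\|\E\widehat\V-\V\|\le3\tau$ and $\E\|\widehat\V-\V\|^2\le3c_{r,k}\,\tau\|\V\|$.
\item[(ii)] For every $r$ and $k$, each bound in (i) fails for some $\V$ if $3$ is replaced by a constant below $1$.
\item[(iii)] If $\tau>0$, then $\|\widehat\V\|_2$ exceeds any given number with positive probability.
\end{enumerate}
\end{lemma}

By (ii), the mean squared error is not $\mathcal O(\tau^2)$ in general, as it would be with two spare columns. The bounds in (i) are nevertheless enough for optimization. We will see that the aggregate \eqref{eq:target} has $\tau=\mathcal O(\eta^2E^2)$ in SeFoRA. The linear term of the descent inequality sees only the bias, and the quadratic term sees the mean squared error. Both are then $\mathcal O(\eta^2E^2)$, the same order as the effect of mini-batch noise.

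Let $\mathcal F_t$ be the history before round $t$, and let $\E_t=\E[\,\cdot\mid\mathcal F_t]$. With $r_{\max}=\max_lr_l$ and $c=\max_lc_{r_l,k_l}$, define
\[
\Lambda(m)=2\kappa+c\mu(\sqrt{r_{\max}}+8)\,m,\qquad
\theta_t^2=\sum_ip_i\|\W^{(t)}-\W^{(t)}_{[i]}\|^2,\qquad
\bar\theta^2=\avg\E\theta_t^2 .
\]
The choice $k_l=2r_l+1$ gives $c=2$. For $t\ge1$, and for $t=0$ with the usual initialization, $\theta_t^2=\sum_ip_i\sum_l\sum_{j>r_{i,l}}\sigma_j(\W_l^{(t)})^2$. This is the truncation energy in \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold and let $0<\eta E\kappa\le1/2$. Run SeFoRA with $\eta_t=\lambda_t\eta$, where $\lambda_t\in(0,1]$ is $\mathcal F_t$-measurable. Then
\begin{align*}
\avg\E\big[\lambda_t\|\g_t\|^2\big]\le{}&\frac{2\Delta_0}{\eta EqT}
+\frac{20\eta E\kappa^2}{q}\cdot\avg\E\big[\lambda_t^2m_t\Lambda(m_t)\big]\\
&+\underbrace{\frac1q\cdot\avg\E\Big[\lambda_tm_t\big(\sqrt{1-q}\,\zeta+\mu\theta_t\big)^2\Big]}_{\text{unequal ranks}} .
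\end{align*}
\end{theorem}

Appendix~\ref{app:main} contains the proof. For $\lambda_t\equiv1$, the algorithm and the left side are exactly those of \eqref{eq:old}. The first two terms are then $\mathcal O(T^{-1/2})$ for $\eta\propto T^{-1/2}$, provided that $m_t$ is bounded in mean square.

To obtain a rate with no condition on the trajectory, we fix any number $M>0$ and reduce the learning rate when $m_t$ exceeds it:
\begin{equation}\label{eq:guard}
\lambda_t=\frac{M}{\max\{M,m_t\}},\qquad \Lambda_M=\Lambda(M).
\end{equation}

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, SeFoRA with \eqref{eq:guard} and $\eta E=\sqrt{\Delta_0/(10\kappa^2M\Lambda_MT)}$ satisfies
\[
\avg\E\big[\lambda_t\|\g_t\|^2\big]\le\frac{13\kappa}{q}\sqrt{\frac{\Delta_0M\Lambda_M}{T}}+\frac Mq\big(\sqrt{1-q}\,\zeta+\mu\bar\theta\big)^2 .
\]
If all clients have the same rank profile, the second term is zero for every $\zeta$.
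\end{corollary}

Suppose that $m_t\le M$, as \citep{xia} assume. Then $\lambda_t\equiv1$, and the corollary can be compared directly with \eqref{eq:old}. The sketch affects only the constant $\Lambda_M$ in the vanishing term. By the Cauchy--Schwarz inequality, our entire floor is at most $q(2-q)/3$ times the last term of \eqref{eq:old}. The next theorem shows that no further constant factor can be gained.

\begin{theorem}\label{thm:lower}
For all $q\in(0,1/2]$, $M>0$ and $\varepsilon\in(0,1)$, there is $\theta>0$ with the following property. For all $\mu>0$ and $\zeta\ge0$, there are a two-client instance satisfying Assumptions~\ref{as:smooth}--\ref{as:het} with these $q,\mu,\zeta$ and an initialization for which SeFoRA has
\[
m_t=M,\qquad\theta_t=\theta,\qquad\|\g_t\|^2\ge(1-\varepsilon)\frac Mq\big(\sqrt{1-q}\,\zeta+\mu\theta\big)^2
\]
almost surely in every round, for every $E$ and all learning rates.
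\end{theorem}

The instance is given in Appendix~\ref{app:lower}. Its sketches are exact, so the floor comes from the way channels are assigned to clients. Changing that assignment removes the floor and makes Assumption~\ref{as:het} unnecessary.

\begin{theorem}\label{thm:fold}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and put
\[
v^2=\sum_ip_i^2\Big(\frac{\omega_i\varsigma^2}{E}+(\omega_i-1)\kappa^2\Big).
\]
Run folded SeFoRA with $\eta_t=\lambda_t\eta$ and $\lambda_t$ from \eqref{eq:guard}. If $\gamma=\beta\eta E\le1/(4\Lambda_M)$, then
\begin{equation}\label{eq:fold}
\avg\E\big[\lambda_t\|\g_t\|^2\big]\le\frac{2\Delta_0}{\gamma T}+\gamma M\Lambda_M\Big(4v^2+\frac{14\bar n\kappa^2}{\beta}\Big).
\end{equation}
In particular, take $\beta=\bar nT$ and $\gamma=\min\{1/(4\Lambda_M),\sqrt{\Delta_0/(2M\Lambda_Mv^2T)}\}$. Then
\[
\avg\E\big[\lambda_t\|\g_t\|^2\big]\le6v\sqrt{\frac{\Delta_0M\Lambda_M}{T}}+\frac{8\Lambda_M\Delta_0+4M\kappa^2}{T}.
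\]
\end{theorem}

The proof is in Appendix~\ref{app:fold}. The bound concerns the original LoRA objective and contains none of $q$, $\zeta$ and $\bar\theta$. For $p_i=1/N$ and one pass per client, $v^2\le\bar n(\kappa^2+\varsigma^2/E)/N$. If each client visits all its $n_i$ blocks, then $v^2=\varsigma^2/(NE)$, and the rate is $\mathcal O(\varsigma/\sqrt{NET}+1/T)$.

The weights $\lambda_t$ cannot conceal a failure to converge. The unweighted gradient tends to zero even if the factors grow without bound.

\begin{corollary}\label{cor:plain}
In the setting of \eqref{eq:fold}, take $\gamma=1/(4\Lambda_M\sqrt T)$ and any $\beta\ge\bar n$. Then $\avg\E\|\g_t\|=\mathcal O(T^{-1/8})$. This applies in particular to SeFoRA with equal ranks.
\end{corollary}

\section{Conclusion}
Gaussian sketch aggregation has no error floor of its own, even without oversampling. The floor of SeFoRA is due to unequal ranks. We determined its worst-case size and showed that training random blocks of a complete adapter removes it.

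Our results cover full participation and local stochastic gradient descent with bounded fourth moments, and we report no experiments. If the factors grow, the $T^{-1/2}$ and $T^{-1}$ rates concern the weighted measure, and only the slower rate of Corollary~\ref{cor:plain} is proved for the unweighted one. Theorem~\ref{thm:lower} uses a nonzero initial adapter and makes no claim about typical runs. Finally, a large $\beta$ makes the local steps act like one large mini-batch, so Theorem~\ref{thm:fold} does not show that local training beats mini-batching.

\appendix
\section{Algorithms}\label{app:alg}
We describe both algorithms in one notation, which the proofs will use. Fix a round and drop its index, so that $\X=(\B,\A)$ and $\W=\B\A$. A \emph{mask} $\D$ is a tuple of diagonal $0/1$ matrices that selects channels. For a pair $\U=(\U_B,\U_A)$ shaped like $\X$ and a tuple $\G$ shaped like $\W$, put
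\begin{align*}
\Pi(\U)&=\U_B\U_A, & J\U&=\U_B\A+\B\U_A,\\
\G\star\U&=(\G\U_A^\top,\ \U_B^\top\G), & \D\circ\U&=(\U_B\D,\ \D\U_A).
\end{align*}
One round consists of three steps.
\begin{enumerate}
\item Client $i$ has a starting model $\W_{\rm in}$ and masks $\D_{i,b}$, $b\in\mathcal B_i$. In SeFoRA, $\W_{\rm in}=\W_{[i]}$ and there is one mask, which selects the leading channels; we then set $\omega_i=\bar n=\beta=1$. In folded SeFoRA, $\W_{\rm in}=\W$ and $\mathcal B_i$ is the set of drawn blocks.
\item For each such mask $\D$, the client sets $\X_0=\D\circ\X$ and, for $0\le e<E$, computes
\[
\G_e=\nabla F_i\big(\W_{\rm in}+\Pi(\X_e)-\Pi(\X_0);\xi_e\big),\qquad\X_{e+1}=\X_e-\eta_t\,\G_e\star\X_e .
\]
The change made by this pass is $\boldsymbol\delta_{i,b}=\Pi(\X_E)-\Pi(\X_0)$.
\item The federator reconstructs $\V=\W+\beta\sum_{i,b}p_i\omega_i\boldsymbol\delta_{i,b}$ from its sketches and refactors the result.
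\end{enumerate}
Sums over $(i,b)$ run over the executed passes. In both algorithms, $\sum_{i,b}p_i\omega_i=\bar n$.

\section{Related Work}\label{app:related}
\paragraph{Randomized low-rank approximation} The classical bounds~\citep{hmt,tropp} compare the mean squared error with a tail energy, and \citep{ew} gives sharp results of this type. The expected projection onto the range of a sketch is studied in \citep{dllm,dr}. We take from this literature the independence argument for $\Ps$, the reduction to a diagonal matrix and the use of rank-one updates. Our addition is Lemma~\ref{lem:resolvent}, which treats a square Gaussian block with a constant independent of its size.

\paragraph{LoRA with unbounded factors} Mu and Klabjan~\citep{mk} analyze LoRA gradient descent with learning rates that decrease with the factor norm, and \eqref{eq:guard} is a rule of this kind. Wang, Liu and Lui~\citep{wll} control the growth of the factors through the descent inequality, an idea that we reuse in Corollary~\ref{cor:plain}. On a single machine without sketching, they obtain the rate $T^{-1/8}$ with normalized momentum and $T^{-1/6}$ with variance reduction. We do not improve these exponents.

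\section{Proofs}
Within a round we abbreviate
\[
m=m_t,\quad\Lambda=\Lambda(m),\quad\g=\g_t,\quad\alpha=\eta_tE,\quad\gamma_t=\beta\alpha,\quad\rho=\bar n/\beta\le1.
\]
Let $\|\cdot\|_{L^p}=(\E_t\|\cdot\|^p)^{1/p}$. On pairs we also use the norm $|\U|=\max_l(\|\U_{B,l}\|_2^2+\|\U_{A,l}\|_2^2)^{1/2}$, so that $|\X|=\sqrt m$. The definitions give
\begin{equation}\label{eq:basic}
|\U|\le\|\U\|,\quad\|\G\star\U\|\le\|\G\|\,|\U|,\quad\|J\U\|\le\sqrt m\|\U\|,\quad\sum_l\|\Pi(\U)_l\|\le\tfrac12\|\U\|^2 .
\end{equation}
They also give $\langle\G,J\U\rangle=\langle\G\star\X,\U\rangle$ and $\G\star(\D\circ\U)=\D\circ(\G\star\U)$. Assumption~\ref{as:noise} implies $\|\nabla F_i\|\le\kappa$, so $\g=\nabla F(\W)\star\X$ satisfies $\|\g\|\le\kappa\sqrt m$.

We first prove the lemmas, beginning with those on the sketch.

\begin{lemma}\label{lem:resolvent}
Let $\Ph=\diag(\phi_1,\dots,\phi_r)$ with all $\phi_j>0$. Let $\Om_1\in\R^{r\times r}$ be standard Gaussian, and put $\mb K=(\Ph^2+\Om_1\Om_1^\top)^{-1}$. Then
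\[
\Big(\sum_j\phi_j^2(\E\mb K_{jj})^2\Big)^{1/2}\le1+\frac\pi2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one extra column.} Let $\Gm\in\R^{r\times(r+1)}$ be standard Gaussian, with columns $\Gm_b$. Put $\Th=\Gm\Gm^\top$, $\Kt=(\Ph^2+\Th)^{-1}$ and $\psi=\tr(\Ph^2\Kt)>0$. Differentiating the inverse gives
\[
\frac{\partial(\Kt\Gm)_{jb}}{\partial\Gm_{jb}}=\Kt_{jj}\big(1-\Gm_b^\top\Kt\Gm_b\big)-(\Kt\Gm_b)_j^2 .
\]
We have $\sum_b\Gm_b^\top\Kt\Gm_b=r-\psi$ and $\sum_b(\Kt\Gm_b)_j^2=(\Kt\Th\Kt)_{jj}\le\Kt_{jj}$. The sum of these derivatives over the $r+1$ columns is therefore at least $\psi\Kt_{jj}$. Since $\Kt$ is bounded, Gaussian integration by parts applies and yields
\[
\E[\psi\Kt_{jj}]\le\E\sum_b\Gm_{jb}(\Kt\Gm)_{jb}=\E(\Kt\Th)_{jj}=1-\phi_j^2\,\E\Kt_{jj}\le1 .
\]
By Cauchy--Schwarz, $(\E\Kt_{jj})^2\le\E[\psi\Kt_{jj}]\,\E[\Kt_{jj}/\psi]\le\E[\Kt_{jj}/\psi]$. Hence
\begin{equation}\label{eq:step1}
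\sum_j\phi_j^2(\E\Kt_{jj})^2\le\E[\psi/\psi]=1 .
\end{equation}

\emph{Step 2: removing a random direction.} Let $\mb y\in\R^{r+1}$ be an independent standard Gaussian vector. By rotation invariance, $\Gm(\mb I-\mb y\mb y^\top/\|\mb y\|^2)\Gm^\top$ has the law of $\Om_1\Om_1^\top$. By the Sherman--Morrison formula, $\mb K$ has the law of
\[
\Kt+\frac{\mb a\mb a^\top}{u},\qquad\text{where }\mb a=\Kt\Gm\mb y,\quad u=\|\mb y\|^2-\mb y^\top\Gm^\top\Kt\Gm\mb y .
\]
Given $\Gm$, write $\mb y=\mb y'+y_0\mb n$, where the unit vector $\mb n$ spans $\ker\Gm$ and $\mb y'\perp\mb n$. Then $y_0$ is standard normal and independent of $(\Gm,\mb y')$, and $\mb a=\Kt\Gm\mb y'$. Expanding the squares shows that
\[
u=y_0^2+\|\mb y'-\Gm^\top\mb a\|^2+\|\Ph\mb a\|^2\ge y_0^2+\|\Ph\mb a\|^2 .
\]
The density of $y_0$ is at most $(2\pi)^{-1/2}$, so $\E[1/u\mid\Gm,\mb y']\le\sqrt{\pi/2}\,/\|\Ph\mb a\|$. Put $w_j=\phi_j\E[a_j^2/u]$. For every unit vector $\mb x$ with nonnegative entries, Cauchy--Schwarz gives
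\begin{equation}\label{eq:step2}
\sum_jx_jw_j\le\sqrt{\frac\pi2}\;\E\frac{\sum_j(x_j|a_j|)(\phi_j|a_j|)}{\|\Ph\mb a\|}\le\sqrt{\frac\pi2}\;\E\|\diag(\mb x)\mb a\| .
\end{equation}

\emph{Step 3: the last expectation.} Given $\Gm$, the vector $\mb a$ is centered Gaussian with covariance $\Kt\Th\Kt\preceq\Kt\preceq\Th^{-1}$. Let $\mb z\in\R^r$ be an independent standard Gaussian vector. Given $\Gm$, the law of $\Th^{-1/2}\mb z$ is that of $\mb a$ plus an independent centered vector. Jensen's inequality gives $\E\|\diag(\mb x)\mb a\|\le\E\|\diag(\mb x)\Th^{-1/2}\mb z\|$.

The number $1/(\Th^{-1})_{11}$ is the squared distance of the first row of $\Gm$ from the span of the other $r-1$ rows, so it has law $\chi_2^2$. By rotation invariance, the same is true of $1/(\mb v^\top\Th^{-1}\mb v)$ for every unit vector $\mb v$. Thus $\Th^{-1/2}\mb z$ has the same one-dimensional marginals as $\mb z/\chi_2$, with $\chi_2$ independent of $\mb z$, and hence the same law. Consequently,
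\[
\E\|\diag(\mb x)\mb a\|\le\E\|\diag(\mb x)\mb z\|\cdot\E[1/\chi_2]\le\sqrt{\pi/2}.
\]
With \eqref{eq:step2}, this shows $\|\mb w\|\le\pi/2$. Since $\phi_j\E\mb K_{jj}=\phi_j\E\Kt_{jj}+w_j$, the triangle inequality and \eqref{eq:step1} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Put $\mb P=\mb Q\mb Q^\top$. Almost surely $\Ps\mb Q$ has full column rank, so
\begin{equation}\label{eq:split}
\widehat\V=\mb P\V+\mb Q(\Ps\mb Q)^\dagger\Ps(\mb I-\mb P)\V .
\end{equation}
Given $\Om$, the matrices $\Ps\mb Q$ and $\Ps(\mb I-\mb P)$ are independent, and the first is a standard Gaussian $k\times r$ matrix. For such a matrix, $\E\|(\Ps\mb Q)^\dagger\|^2=r/(k-r-1)$ \citep[Proposition~10.2]{hmt}. The last term of \eqref{eq:split} therefore has conditional mean zero and conditional second moment $\frac r{k-r-1}\|(\mb I-\mb P)\V\|^2$. It is orthogonal to $(\mb I-\mb P)\V$. It follows that
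\begin{equation}\label{eq:mse}
\E\widehat\V=(\E\mb P)\V,\qquad
\E\|\widehat\V-\V\|^2=c_{r,k}\,\E\|(\mb I-\mb P)\V\|^2=c_{r,k}\langle\V,\V-\E\widehat\V\rangle .
\end{equation}

(i) By \eqref{eq:mse}, it suffices to bound the bias. If $\tau=0$, then $\V\Om$ and $\V$ have the same range almost surely, and $\widehat\V=\V$. Suppose $\tau>0$. By \eqref{eq:mse}, a compact singular value decomposition and rotation invariance, we may take $\V=\Sg$ square and diagonal, with positive nonincreasing entries $\sigma_j$.

Changing the sign of a row of $\Om$ conjugates $\mb P$ by the same sign change. Hence $\E\mb P$ is diagonal, and
\[
\|\E\widehat\V-\V\|^2=\sum_j\sigma_j^2\epsilon_j^2,\qquad
\epsilon_j=1-\E\mb P_{jj}=\E\min_{\mb x}\|\mb e_j-\Sg\Om\mb x\|^2\in[0,1].
\]
The indices $j>r$ contribute at most $\tau^2$. For $j\le r$, let $\Om_1$ consist of the first $r$ rows of $\Om$, and let $\Sg_1=\diag(\sigma_1,\dots,\sigma_r)$. Restrict $\mb x$ to depend on $\Om_1$ only, and average over the other rows. This gives
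\[
\epsilon_j\le\E\min_{\mb x}\big(\|\mb e_j-\Sg_1\Om_1\mb x\|^2+\tau^2\|\mb x\|^2\big)
=\tau^2\,\E\big[(\tau^2\mb I+\Sg_1\Om_1\Om_1^\top\Sg_1)^{-1}\big]_{jj}=\phi_j^2\,\E\mb K_{jj},
\]
where $\phi_j=\tau/\sigma_j$ and $\mb K$ is as in Lemma~\ref{lem:resolvent}. Thus $\sigma_j\epsilon_j\le\tau\phi_j\E\mb K_{jj}$. By that lemma, the squared bias is at most $\tau^2(1+\pi/2)^2+\tau^2\le9\tau^2$.

(ii) Let $\V=\diag(1,\dots,1,\tau)$ have size $r+1$, with $0<\tau<1$. The kernel of $\Om^\top$ is a uniformly random line, which we represent by a standard Gaussian vector $\mb y$. The range of $\mb I-\mb P$ is spanned by $\V^{-1}\mb y$. If $\chi_r$ is the norm of the first $r$ entries of $\mb y$, then
\[
\|(\mb I-\mb P)\V\|^2=\frac{\|\mb y\|^2}{\|\V^{-1}\mb y\|^2}\ge\frac{\chi_r^2}{\chi_r^2+y_{r+1}^2/\tau^2}.
\]
Substitute $y_{r+1}=\tau u$ and let $\tau\downarrow0$. Monotone convergence gives
\[
\liminf_{\tau\downarrow0}\frac{\E\|(\mb I-\mb P)\V\|^2}{\tau}\ge\E\int_{\R}\frac{\chi_r^2}{\chi_r^2+u^2}\frac{du}{\sqrt{2\pi}}=\sqrt{\frac\pi2}\,\E\chi_r\ge\sqrt r .
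\]
The last step uses $\chi_r\ge r^{-1/2}\sum_{j\le r}|y_j|$. Since $\|\V\|\to\sqrt r$, both claims follow from \eqref{eq:mse} and Cauchy--Schwarz.

(iii) If $\tau>0$, then $(\mb I-\mb P)\V$ has a nonzero column. Given $\Om$ and $\Ps\mb Q$, its image under $\Ps$ is a nondegenerate Gaussian vector in $\R^k$. Since $(\Ps\mb Q)^\dagger\ne0$, the last term of \eqref{eq:split} has unbounded support.
\end{proof}

\begin{lemma}[One pass]\label{lem:pass}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $\alpha\kappa\le1/2$. For a pass with a given mask $\D$, put $\mb S=\X_E-\X_0$ and $\bar\G=\frac1E\sum_e\nabla F_i(\W_{\rm in};\xi_e)$. The change made by the pass is $J\mb S+\Pi(\mb S)$, and
\[
\|\mb S\|_{L^4}\le2\alpha\kappa\sqrt m,\qquad\|\mb S+\alpha\,\D\circ(\bar\G\star\X)\|_{L^2}\le\alpha^2\kappa\sqrt m\,\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\mb S_e=\X_e-\X_0$. By induction, $\D\circ\mb S_e=\mb S_e$, so $\Pi(\X_e)-\Pi(\X_0)=J\mb S_e+\Pi(\mb S_e)$. Put $u_e=\|\mb S_e\|_{L^4}$. We have $|\X_e|\le\sqrt m+\|\mb S_e\|$, and $\xi_e$ is independent of $\X_e$. Hence \eqref{eq:basic} gives $u_{e+1}\le u_e+\eta_t\kappa(\sqrt m+u_e)$. For $e\le E$, it follows that
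\[
u_e\le\big((1+\eta_t\kappa)^e-1\big)\sqrt m\le(\exp(\alpha\kappa)-1)\sqrt m\le2\alpha\kappa\sqrt m .
\]
Therefore $\|\Pi(\X_e)-\Pi(\X_0)\|_{L^2}\le\sqrt m\,u_e+u_e^2/2\le3\alpha\kappa m$. Finally,
\[
\mb S+\alpha\,\D\circ(\bar\G\star\X)=-\eta_t\sum_{e<E}\Big[\G_e\star\mb S_e+\big(\G_e-\nabla F_i(\W_{\rm in};\xi_e)\big)\star\X_0\Big].
\]
By the two assumptions, each bracket has $L^2$ norm at most $2\alpha\kappa^2\sqrt m+3\mu\alpha\kappa m\sqrt m\le\alpha\kappa\sqrt m\,\Lambda$.
\end{proof}

Define the aggregated direction and the aggregated displacement of the factors by
\[
\mb H=\sum_{i,b}p_i\omega_i\,\D_{i,b}\circ(\bar\G_{i,b}\star\X),\qquad\U=\beta\sum_{i,b}p_i\omega_i\mb S_{i,b},
\]
and define the second-order terms
\[
\mb C=\beta\sum_{i,b}p_i\omega_i\Pi(\mb S_{i,b}),\qquad\nu=\frac\beta2\sum_{i,b}p_i\omega_i\|\mb S_{i,b}\|^2 .
\]
These objects are used only in the analysis. By \eqref{eq:basic}, $\|\mb C\|\le\sum_l\|\mb C_l\|\le\nu$. Apply Lemma~\ref{lem:pass} and Minkowski's inequality conditionally on the drawn blocks. Since $\beta\bar n\alpha^2=\rho\gamma_t^2$, we obtain
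\begin{equation}\label{eq:moments}
\|\U\|_{L^2}\le2\bar n\gamma_t\kappa\sqrt m,\qquad
\|\U+\gamma_t\mb H\|_{L^2}\le\rho\gamma_t^2\kappa\sqrt m\,\Lambda,\qquad
\|\nu\|_{L^2}\le2\rho\gamma_t^2\kappa^2m .
\end{equation}

\begin{lemma}[One round]\label{lem:round}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $\gamma_t\kappa\le1/2$. Both algorithms satisfy
\[
\E_tF(\W^{(t+1)})\le F(\W)-\gamma_t\langle\g,\E_t\mb H\rangle+\Lambda\,\E_t\|\U\|^2+6\rho\Lambda\gamma_t^2\kappa^2m .
\]
\end{lemma}

\begin{proof}
Since $\beta\ge1$, Lemma~\ref{lem:pass} applies. It gives
\[
\V=\W+J\U+\mb C=\Pi(\X+\U)-\Pi(\U)+\mb C,\qquad\|\V-\W\|^2\le2m\|\U\|^2+2\nu^2 .
\]
Let $\tau_l$ be the distance from $\V_l$ to the matrices of rank at most $r_l$. Both $\Pi(\X+\U)_l$ and $\W_l$ are such matrices, so
\[
\sum_l\tau_l\le z:=\tfrac12\|\U\|^2+\nu,\qquad\tau_l\le\|\V_l-\W_l\| .
\]
Moreover, $\|\V_l\|\le\|\W_l\|+\|\V_l-\W_l\|$ and $\|\W_l\|\le\sqrt{r_{\max}}\,m/2$.

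Let $\mathcal E=\W^{(t+1)}-\V$, and let $\E_{\rm sk}$ average over the Gaussian matrices of this round. These are independent of the local training. Applying Lemma~\ref{lem:sketch}(i) to each layer gives
\begin{equation}\label{eq:sk}
\|\E_{\rm sk}\mathcal E\|\le3z,\qquad
\E_{\rm sk}\|\mathcal E\|^2\le\tfrac32c\sqrt{r_{\max}}\,mz+3c\|\V-\W\|^2 .
\end{equation}
Smoothness of $F$ gives
\[
F(\W^{(t+1)})-F(\W)\le\langle\g,\U\rangle+\langle\nabla F(\W),\mb C+\mathcal E\rangle+\mu\|\V-\W\|^2+\mu\|\mathcal E\|^2 .
\]
Insert \eqref{eq:sk}, and use $\|\nabla F\|\le\kappa$ and $1+3c\le4c$:
\begin{align*}
\E_{\rm sk}F(\W^{(t+1)})-F(\W)
&\le\langle\g,\U\rangle+\kappa\nu+\big(3\kappa+\tfrac32c\mu\sqrt{r_{\max}}\,m\big)z+8c\mu\big(m\|\U\|^2+\nu^2\big)\\
&\le\langle\g,\U\rangle+\Lambda\|\U\|^2+2\Lambda\nu+8c\mu\nu^2 .
\end{align*}
Put $Z=\rho\Lambda\gamma_t^2\kappa^2m$. From \eqref{eq:moments} we get
\[
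\E_t\langle\g,\U+\gamma_t\mb H\rangle\le Z,\qquad2\Lambda\,\E_t\nu\le4Z,\qquad8c\mu\,\E_t\nu^2\le Z .
\]
The last bound uses $8c\mu m\le\Lambda$ and $4\rho\gamma_t^2\kappa^2\le1$. Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}[Effect of truncation]\label{lem:align}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, SeFoRA satisfies
\[
\langle\g,\E_t\mb H\rangle\ge\frac q2\|\g\|^2-\frac m2\big(\sqrt{1-q}\,\zeta+\mu\theta_t\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $j$ range over the channels of all layers, and let $\U[j]$ be the part of a pair $\U$ in channel $j$. Let $I_j$ be the set of clients holding that channel, and put $q_j=\sum_{i\in I_j}p_i\ge q$. Define
\[
\mb x_i=\big(\nabla F_i(\W)-\nabla F(\W)\big)\star\X,\qquad
\mb y_i=\big(\nabla F_i(\W_{[i]})-\nabla F_i(\W)\big)\star\X .
\]
Since $\sum_ip_i\mb x_i=0$, we have $(\E_t\mb H)[j]=q_j\g[j]+\mb u_j+\mb v_j$, where
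\[
\mb u_j=\sum_ip_i(\mathbf 1_{i\in I_j}-q_j)\,\mb x_i[j],\qquad\mb v_j=\sum_{i\in I_j}p_i\,\mb y_i[j].
\]
Note that $\sum_ip_i(\mathbf 1_{i\in I_j}-q_j)^2=q_j(1-q_j)$. Cauchy--Schwarz and \eqref{eq:basic} therefore give
\[
\sum_j\frac{\|\mb u_j\|^2}{q_j}\le(1-q)\sum_ip_i\|\mb x_i\|^2\le(1-q)m\zeta^2,\qquad
\sum_j\frac{\|\mb v_j\|^2}{q_j}\le\sum_ip_i\|\mb y_i\|^2\le m\mu^2\theta_t^2 .
\]
By Young's inequality,
\[
\langle\g[j],(\E_t\mb H)[j]\rangle\ge\frac{q_j}2\|\g[j]\|^2-\frac{\|\mb u_j+\mb v_j\|^2}{2q_j}.
\]
Sum over $j$ and apply the triangle inequality in the norm $(\sum_j\|\cdot\|^2/q_j)^{1/2}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\bar n=\beta=\rho=1$ and $\gamma_t=\lambda_t\eta E$. By \eqref{eq:moments}, $\E_t\|\U\|^2\le4\gamma_t^2\kappa^2m$. Lemmas~\ref{lem:round} and~\ref{lem:align} give
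\[
\E_tF(\W^{(t+1)})+\frac{q\gamma_t}{2}\|\g_t\|^2\le F(\W^{(t)})+10\gamma_t^2\kappa^2m_t\Lambda(m_t)+\frac{\gamma_tm_t}{2}\big(\sqrt{1-q}\,\zeta+\mu\theta_t\big)^2 .
\]
We may assume that the right side of the theorem is finite. Then $\E F(\W^{(t)})$ is finite for $t\le T$, by induction. Take expectations, sum over $t<T$, use $F\ge F^\star$, and divide by $q\eta ET/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The rule \eqref{eq:guard} ensures
\begin{equation}\label{eq:lam}
\lambda_tm_t\le M,\qquad\lambda_t\Lambda(m_t)\le\Lambda_M .
\end{equation}
Suppose $\eta E\kappa\le1/2$. The first two terms in Theorem~\ref{thm:main} then sum to at most
\[
\frac{40\eta E\kappa^2M\Lambda_M}{q}=\frac{4\sqrt{10}\,\kappa}{q}\sqrt{\frac{\Delta_0M\Lambda_M}{T}},
\]
and $4\sqrt{10}<13$. The third term is bounded as claimed by \eqref{eq:lam} and Minkowski's inequality. If instead $\eta E\kappa>1/2$, the displayed quantity exceeds $M\kappa^2$ because $\Lambda_M\ge2\kappa$. The claim then follows from $\lambda_t\|\g_t\|^2\le M\kappa^2$. Finally, equal rank profiles give $q=1$ and $\theta_t=0$.
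\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\emph{The instance.} Put $\delta=(1-\varepsilon)^{1/4}$ and $\sigma=\delta M/2$. Choose $L\ge2$ so large that
\[
\theta:=\sigma\sqrt{q(L-1)+1-q}\qquad\text{satisfies}\qquad\sigma\sqrt{q(L-1)}\ge\delta\theta .
\]
All layers have size at least $2\times2$. Client 1 has weight $q$ and ranks $(2,1,\dots,1)$. Client 2 has weight $1-q$ and ranks $(1,2,\dots,2)$. Since $q\le1/2$, the instance has the prescribed value of $q$. Initialize every layer at $\frac M2\mb e_1\mb e_1^\top+\sigma\mb e_2\mb e_2^\top$, factored as by the federator.

Consider the orthonormal coordinates $x=(\W_1)_{22}$ and $y=(L-1)^{-1/2}\sum_{l\ge2}(\W_l)_{22}$. Let $u=\zeta/\sqrt{q(1-q)}$, $R>u/\mu$ and $\mu'=\mu-u/R$. Each client has one sample, with loss
\[
F_1=\mu'R^2\sin(x/R)\sin(y/R),\qquad F_2=F_1+uR\sin(x/R).
\]
Both losses and their gradients are bounded. In the coordinates $(x,y)$, the Hessian of $F_1$ has eigenvalues $\mu'\cos((x+y)/R)$ and $-\mu'\cos((x-y)/R)$. The extra term of $F_2$ has Hessian norm at most $u/R$, so both losses are $\mu$-smooth. The heterogeneity is $q(1-q)u^2\cos^2(x/R)\le\zeta^2$.

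\emph{The trajectory.} The truncated model of client 1 has $y=0$, so its gradient vanishes in layer~1. In every other layer, its gradient is a multiple of $\mb e_2\mb e_2^\top$, while its factors are multiples of $\mb e_1$ and $\mb e_1^\top$. All its factor gradients are therefore zero. The truncated model of client 2 has $x=0$, and the same argument applies with the two groups of layers exchanged.

Thus $\V=\W^{(0)}$. Each layer has rank two and is reconstructed exactly, almost surely. By induction, the factors stay fixed up to the signs of the channels. In particular, $m_t=M$ and $\theta_t^2=q(L-1)\sigma^2+(1-q)\sigma^2=\theta^2$.

\emph{The gradient.} Layer 1 contributes $2\sigma(\partial_xF)^2$ to $\|\g_t\|^2$, where the derivative is taken at $(x,y)=(\sigma,\sigma\sqrt{L-1})$. As $R\to\infty$,
\[
\partial_xF\longrightarrow\mu\sigma\sqrt{L-1}+(1-q)u\ge\frac{\delta}{\sqrt q}\big(\mu\theta+\sqrt{1-q}\,\zeta\big)>0 .
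\]
Fix $R$ so large that $(\partial_xF)^2$ is at least $\delta$ times its limit. Then $\|\g_t\|^2\ge\delta^4\frac Mq(\sqrt{1-q}\,\zeta+\mu\theta)^2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:fold} and Corollary~\ref{cor:plain}}\label{app:fold}
\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Write $\mb H=\sum_ip_i\mb H_i$, where $\mb H_i=\omega_i\sum_{b\in\mathcal B_i}\D_{i,b}\circ(\bar\G_{i,b}\star\X)$. The $\mb H_i$ are independent given $\mathcal F_t$. Each block is drawn with probability $1/\omega_i$, and the blocks partition the channels. Hence $\E_t\mb H_i=\nabla F_i(\W)\star\X$ and $\E_t\mb H=\g$.

Distinct blocks are orthogonal, and every $\bar\G_{i,b}$ has the law of an average $\bar\G_i$ of $E$ independent stochastic gradients at $\W$. Thus
\[
\E_t\|\mb H_i\|^2=\omega_i\,\E_t\|\bar\G_i\star\X\|^2\le\omega_i\big(\|\nabla F_i(\W)\star\X\|^2+m\varsigma^2/E\big).
\]
The variance of $\mb H_i$ is therefore at most $m((\omega_i-1)\kappa^2+\omega_i\varsigma^2/E)$, and $\E_t\|\mb H\|^2\le\|\g\|^2+mv^2$.

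By \eqref{eq:lam}, the step $\gamma_t=\lambda_t\gamma$ satisfies $\gamma_t\Lambda\le1/4$, and so $\gamma_t\kappa\le1/8$. The second bound in \eqref{eq:moments} gives
\[
\E_t\|\U\|^2\le2\gamma_t^2\big(\|\g\|^2+mv^2\big)+2\rho^2\gamma_t^4\kappa^2m\Lambda^2
\le2\gamma_t^2\|\g\|^2+\gamma_t^2m\big(2v^2+\rho\kappa^2\big).
\]
Insert this into Lemma~\ref{lem:round}, and use $\gamma_t^2m\Lambda\le\gamma^2M\Lambda_M$:
\[
\E_tF(\W^{(t+1)})\le F(\W^{(t)})-\frac\gamma2\lambda_t\|\g_t\|^2+\gamma^2M\Lambda_M\big(2v^2+7\rho\kappa^2\big).
\]
Taking expectations and summing over $t$ proves \eqref{eq:fold}.

For the stated parameters, put $Y=v\sqrt{\Delta_0M\Lambda_M/T}$. The three terms of \eqref{eq:fold} satisfy
\[
\frac{2\Delta_0}{\gamma T}\le\frac{8\Lambda_M\Delta_0}{T}+2\sqrt2\,Y,\qquad
4\gamma M\Lambda_Mv^2\le2\sqrt2\,Y,\qquad
\frac{14\gamma M\Lambda_M\kappa^2}{T}\le\frac{4M\kappa^2}{T}.
\]
Since $4\sqrt2<6$, the second claim follows.
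\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
Below, $C$ denotes constants that do not depend on $t$, $T$ or $\beta$. By \eqref{eq:fold},
\[
\mathcal G:=\avg\E\big[\lambda_t\|\g_t\|^2\big]\le CT^{-1/2}.
\]
The increment of round $t$ is $\mb Z_t=\W^{(t+1)}-\W^{(t)}=J\U+\mb C+\mathcal E$. By \eqref{eq:lam}, each of $\gamma_t^2m$, $\gamma_t^2m^2$ and $\gamma_t^2m\Lambda$ is at most $C\gamma^2$. Hence \eqref{eq:moments} and \eqref{eq:sk} give $\E_t\|\mb Z_t\|^2\le C\gamma^2$. Together with $\E_t\mb H=\g_t$, they also give
\[
\|\E_t\mb Z_t\|\le\sqrt m\big(\gamma_t\|\g_t\|+\|\U+\gamma_t\mb H\|_{L^2}\big)+\E_t\nu+3\,\E_tz
\le\gamma\sqrt{M\lambda_t}\,\|\g_t\|+C\gamma^2 .
\]
The martingale differences $\mb Z_t-\E_t\mb Z_t$ are orthogonal. So, for every $t\le T$,
\[
\E\|\W^{(t)}\|\le\|\W^{(0)}\|+\gamma T\sqrt{M\mathcal G}+C\gamma^2T+C\gamma\sqrt T\le CT^{1/4}.
\]
For $t\ge1$, the federator's factorization gives $m_t\le2\|\W^{(t)}\|$, and $m_0$ is fixed. Thus $\E[1/\lambda_t]\le1+\E m_t/M\le CT^{1/4}$. By Cauchy--Schwarz,
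\[
\avg\E\|\g_t\|\le\mathcal G^{1/2}\Big(\avg\E[1/\lambda_t]\Big)^{1/2}\le CT^{-1/8}.\qedhere
\]
\end{proof}

\end{document}
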